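\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\pa}{par}

\title[Random Shadows and Random Assignments]{Random Shadows of the Birkhoff Polytope in Every Dimension and the Sensitivity of Random Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a factor $e^{O(k)}$, the expected number of vertices of a uniformly random $k$-dimensional projection of the Birkhoff polytope $B_n$. For $2\le k\le n$, its $(k-1)$st root has order $(n/k)^{3/4}\sqrt{\log n}$. We also determine how far the optimum of a random assignment problem moves when the objective is perturbed. For independent, identically distributed weights from a class that includes Gaussian weights and exponential costs, Gaussian noise of relative size $\epsilon\in[n^{-3/4},1]$ changes an expected fraction $\Theta(\epsilon^{2/3})$ of the optimal assignment, and noise of size $o(n^{-3/4})$ changes nothing with high probability. For the same class we find the order of the expected gap and the expected distance between the best two assignments. For exponential costs of mean one, these are $n^{-3/2}$ and $\sqrt n$.
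\end{abstract}

\maketitle

\section{Introduction}

A $k$-dimensional shadow of a polytope is the image of the polytope under a linear map to $\R^k$. Its vertices record the solutions that are optimal for some combination of $k$ given objectives. Planar shadows govern the parametric simplex method \cite{GassSaaty} and underlie its average-case and smoothed analyses \cite{Borgwardt,SpielmanTeng}. Shadows of higher dimension arise in low-rank nonconvex optimization \cite{KelnerNikolova} and, with $k$ growing, in compressed sensing \cite{DonohoTanner}.

Random shadows are well understood for polytopes whose angles can be computed, such as the regular simplex and the cross-polytope \cite{AffSch,DonohoTanner}. For the polytopes of combinatorial optimization one usually has to rely on general bounds. Kelner and Nikolova \cite{KelnerNikolova} gave polynomial bounds for lattice polytopes with small coordinates when $k$ is fixed. Black and Criado \cite{BlackCriado}, building on \cite{KelnerSpielman}, bounded planar shadows by comparing the perimeter with the length of an edge. One of their main examples is the Birkhoff polytope $B_n\subseteq\R^{n\times n}$, whose vertices are the permutation matrices and whose shadows are also studied in algebraic complexity \cite{HrubesYehudayoff}. They place the expected number of vertices of its planar shadow between a constant and $O(n^{3/2})$.

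We treat all dimensions at once. By a \textbf{uniformly random $k$-dimensional shadow} we mean the orthogonal projection to a uniformly random $k$-dimensional subspace. Throughout the paper $n\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{theorem}
\label{thm:shadow}
For $2\le k\le n\log n$, the expected number of vertices $s_{n,k}$ of a uniformly random $k$-dimensional shadow of $B_n$ satisfies
\[
s_{n,k}^{1/(k-1)}=
\begin{cases}
\Theta\big((n/k)^{3/4}\sqrt{\log n}\big)&\text{if }k\le n,\\[2pt]
\Theta\big((n/k)^{1/2}\sqrt{\log n}\big)&\text{if }k\ge n.
\end{cases}
\]
\end{theorem}

For larger $k$ one has $1\le s_{n,k}\le n!\le e^k$, so $s_{n,k}$ is determined up to a factor $e^{O(k)}$ in every dimension.

A vertex count says how often the optimum changes as the objective turns. Our second result says how far it moves, and it is not limited to Gaussian objectives. An \textbf{assignment} is a bijection $\sigma$ from the columns to the rows of an $n\times n$ matrix $W$. Its weight is $W(\sigma)=\sum_jW_{\sigma(j),j}$. We write $\sigma^*$ for the assignment of largest weight, and set
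\[
\gap(\sigma)=W(\sigma^*)-W(\sigma),\qquad d(\sigma)=|\{j:\sigma(j)\ne\sigma^*(j)\}|.
\]
We call a random matrix $W$ \textbf{admissible} if its entries are independent with a common distribution function
\[
\Phi(x)=e^{-\Lambda(x)},\qquad \Lambda(x)=\int_x^\infty\lambda(y)\,dy,
\]
where $\lambda:\R\to[0,\infty)$ is nonincreasing and log-concave. Its \textbf{scale} is $\beta=n\lambda(x_n)$, where $\Lambda(x_n)=1/n$. One should think of $1/\beta$ as the spacing between the largest few entries of a column.

Standard Gaussian weights are admissible, with $\beta=\Theta(\sqrt{\log n})$. Indeed, for a standard Gaussian $g$ the first two derivatives of $\log\lambda$ at $x$ are $-\E[x-g\mid g\le x]$ and $-\operatorname{Var}(g\mid g\le x)$. The classical random assignment problem \cite{MezardParisi,Aldous} minimizes exponential costs of mean one. After a change of sign it is admissible, with $\lambda=\one_{(-\infty,0)}$ and $\beta=n$. Gumbel weights and Weibull costs of shape at least one are admissible as well. Uniform costs are not.

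\begin{theorem}
\label{thm:noise}
Let $W$ be admissible with scale $\beta$, let $G$ be an independent standard Gaussian matrix, and let $\sigma^\epsilon$ be the optimal assignment for $W+\epsilon\beta^{-1}G$. If $n^{-3/4}\le\epsilon\le1$, then
\[
\E[d(\sigma^\epsilon)]=\Theta\big(\epsilon^{2/3}n\big).
\]
If $0<\epsilon\le n^{-3/4}$, then $\Pr[\sigma^\epsilon\ne\sigma^*]=O(\epsilon n^{3/4})$.
\end{theorem}

When $W$ is Gaussian, $\sigma^\epsilon$ is the vertex reached along the boundary of a random planar shadow after turning the objective by the angle $\arctan(\epsilon/\beta)$. On a cube, the expected fraction of coordinates that change is proportional to the angle. On $B_n$ it follows a two-thirds power law, from the first change until a constant fraction of the assignment has been replaced. Aldous's asymptotic essential uniqueness theorem \cite{Aldous} gives a qualitative form of stability for random assignments, and Chatterjee and Ray \cite{ChatterjeeRay} develop a general theory of stability for random optimization problems. Neither determines this exponent.

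The third result describes the assignments that come right after the optimum.

\begin{theorem}
\label{thm:second}
Let $W$ be admissible with scale $\beta$, and let $\sigma'$ be the second best assignment. Then
\[
\E[\gap(\sigma')]=\Theta\Big(\frac1{\beta\sqrt n}\Big),\qquad \E[d(\sigma')]=\Theta(\sqrt n).
\]
Let $N(t)$ be the number of assignments with gap at most $t/(\beta\sqrt n)$. There is an absolute constant $t_0$ such that $\E[\log N(t)]$ and $\log\E[N(t)]$ are both $\Theta(t^{2/3})$ for $t_0\le t\le n^{3/2}$.
\end{theorem}

Setting $\beta=n$ gives the following statement about the classical model.

\begin{cor}
\label{cor:exponential}
For independent exponential costs of mean one, the second best assignment costs $\Theta(n^{-3/2})$ more than the best in expectation. Adding to each cost an independent centered Gaussian of standard deviation $s\in[n^{-7/4},n^{-1}]$ changes the optimal assignment in $\Theta(n^{5/3}s^{2/3})$ columns in expectation.
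\end{cor}

For comparison, the isolation bound of Beier and V\"ocking \cite{BeierVocking} guarantees a gap of order at least $n^{-2}$ in this model. The lowest excitations of random matching problems were studied numerically by Houdayer and Martin \cite{HoudayerMartin}. Aldous and Percus \cite{AldousPercus} predicted that changing a fixed fraction $\delta$ of an optimal matching has relative cost of order $\delta^3$, and our exponents are consistent with that prediction. A relation between cost and distance limits how far the optimum can move. To show that random noise does move it that far, and to count the vertices of a shadow, we also need to know how many near-optimal assignments there are. The following estimate provides both kinds of information at every scale.

\begin{theorem}
\label{thm:count}
Let $W$ be admissible with scale $\beta$. For $0<\tau\le1/2$ and $1\le m\le n$,
\[
\E\sum_{\sigma:\,d(\sigma)=m}e^{-\beta\gap(\sigma)/\tau}\le C\tau\exp\Big(C\tau m-\frac{cm^2}{n}\Big).
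\]
\end{theorem}

Its proof uses the optimal basis of the assignment problem, viewed as a tree on the rows. This is an alternating basis in the sense of Barr, Glover and Klingman \cite{BGK}, and it was recently studied by Caracciolo, Sicuro and Sportiello \cite{CSS}. Exact laws for such trees and their dual variables are used in \cite{Mordant,ATSP}, and a Dirichlet law in this setting appears in work of Xu \cite{Xu}. We claim no novelty for these facts, and prove the versions we need in Lemmas \ref{lem:tree} and \ref{lem:law}. We then compare disjoint paths in the tree with a Markov chain. The factor $e^{-cm^2/n}$ is a birthday probability, as in the theory of random trees \cite{CamarriPitman}.

Although Theorem \ref{thm:count} is an upper bound, it also yields the lower bounds above. Here we follow the idea behind the perimeter argument of \cite{KelnerSpielman,BlackCriado}: a global quantity is known to be large, each local contribution to it is small, and so there must be many contributions.

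In Section \ref{sec:shadow} we deduce Theorem \ref{thm:shadow} from Theorem \ref{thm:count}, which we prove in Section \ref{sec:count}. Section \ref{sec:noise} contains the proofs of Theorems \ref{thm:noise} and \ref{thm:second}.

\section{Average Shadows in Every Dimension}
\label{sec:shadow}

In this section we assume Theorem \ref{thm:count}. We will mostly use it after summing over $m$.

\begin{cor}
\label{cor:summed}
Let $W$ be admissible with scale $\beta$. For $n^{-1/2}\le\delta\le1$,
\[
\E\sum_\sigma\exp\big(18\delta d(\sigma)-2\beta\gap(\sigma)/\delta\big)\le e^{Cn\delta^2}.
\]
\end{cor}

\begin{proof}
Take $\tau=\delta/2$, and use $C\delta m-cm^2/n\le C'n\delta^2-cm^2/(2n)$. The left side is then at most $1+C\delta\sqrt n\,e^{C'n\delta^2}$, which suffices because $n\delta^2\ge1$.
\end{proof}

Let $G_1,\dots,G_k$ be independent standard Gaussian matrices. Put $\Gamma(\sigma)=(G_1(\sigma),\dots,G_k(\sigma))$, and let $K\subseteq\R^k$ be the convex hull of these points. Then $K$ is linearly equivalent to a uniformly random $k$-dimensional shadow of $B_n$. Let $\beta=\Theta(\sqrt{\log n})$ be the Gaussian scale, and define
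\[
\epsilon=\min\{(k/n)^{3/4},(k/n)^{1/2}\},\qquad\theta=\arctan(\epsilon/\beta).
\]
Since $k\le n\log n$, we have $\epsilon/\beta\le C$. Our goal is to show that $s_{n,k}^{1/(k-1)}=\Theta(\beta/\epsilon)$.

For a unit vector $\omega\in\R^k$, let $y(\omega)$ be the vertex of $K$ that maximizes $\langle\omega,\cdot\rangle$. Let $\mathcal V(\omega)$ be the set of vertices that have an outer normal within angle $\theta$ of $\omega$, and let $r(\omega)$ be the largest distance from $y(\omega)$ to a point of $\mathcal V(\omega)$. The next lemma says that this set has few points and a small diameter.

\begin{lem}
\label{lem:local}
For each unit vector $\omega$, we have $\E|\mathcal V(\omega)|\le e^{Ck}$ and $\E\exp\big(ck\,r(\omega)/(n\epsilon)\big)\le e^{Ck}$.
\end{lem}

\begin{proof}
Define $\sigma^*$, $\gap$ and $d$ with respect to the standard Gaussian matrix $W=\sum_i\omega_iG_i$. Write
\[
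\Gamma(\sigma)-y(\omega)=-\gap(\sigma)\omega+X_\sigma,\qquad X_\sigma\perp\omega.
\]
Given $W$, the norm $\|X_\sigma\|$ is distributed as $\sqrt{2d(\sigma)}\,\chi$, where $\chi$ is the norm of a standard Gaussian vector in $\R^{k-1}$. If $\Gamma(\sigma)\in\mathcal V(\omega)$, then $\Gamma(\sigma)$ has an outer normal $\omega+x$ with $x\perp\omega$ and $\|x\|\le\epsilon/\beta$. Hence
\begin{equation}
\label{eq:localgap}
\beta\gap(\sigma)\le\epsilon\|X_\sigma\|,\qquad\|\Gamma(\sigma)-y(\omega)\|\le C\|X_\sigma\|.
\end{equation}
Set $\delta=\min\{\sqrt{k/n},1\}$ and $\gamma=\epsilon/\delta=k/(n\epsilon)$. We have $3\gamma\sqrt{2d}\,\chi\le18\gamma^2d+\chi^2/4$ and $\E e^{\chi^2/4}\le2^k$. Therefore
\[
\E\sum_{\sigma:\,\Gamma(\sigma)\in\mathcal V(\omega)}e^{\gamma\|X_\sigma\|}
\le\E\sum_\sigma e^{3\gamma\|X_\sigma\|-2\beta\gap(\sigma)/\delta}
\le2^k\,\E\sum_\sigma e^{18\gamma^2d(\sigma)-2\beta\gap(\sigma)/\delta}.
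\]
If $k\le n$, then $\gamma^2=\delta$ and $n\delta^2=k$. If $k\ge n$, then $\gamma^2d(\sigma)\le k$ and $n\delta^2\le k$. In both cases Corollary \ref{cor:summed} bounds the right side by $e^{Ck}$. The first claim follows at once, and the second follows from \eqref{eq:localgap}.
\end{proof}

We now integrate over $\omega$. Let $\mu$ be the uniform probability measure on $S^{k-1}$. We use the standard estimates that a cap of Euclidean radius $x\le2$ has measure at least $\frac12(x/2)^{k-1}$ and at most $(2x)^{k-1}$. In particular, a cap of angular radius $\theta$ has measure $\mu_\theta\ge(c\epsilon/\beta)^{k-1}$.

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
Each vertex of $K$ belongs to $\mathcal V(\omega)$ for all $\omega$ in some cap of measure $\mu_\theta$. By Lemma \ref{lem:local},
\[
s_{n,k}\le\mu_\theta^{-1}\int\E|\mathcal V(\omega)|\,d\mu(\omega)\le(C\beta/\epsilon)^{k-1}.
\]

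For the lower bound we may assume that $k\le c_0n\log n$ for a small absolute constant $c_0$, since otherwise $\beta/\epsilon$ is bounded and $s_{n,k}\ge1$ suffices. We first show that $K$ is likely to contain a large ball. Assigning the columns greedily gives $\E\max_\sigma G_1(\sigma)\ge cn\beta$. All permutation matrices have norm $\sqrt n$, so Gordon's min-max inequality \cite{Gordon} gives
\[
\E\min_{\|\omega\|=1}\max_\sigma\langle\omega,\Gamma(\sigma)\rangle\ge\E\max_\sigma G_1(\sigma)-\sqrt{nk}.
\]
The min-max is a $\sqrt n$-Lipschitz function of the Gaussian entries, so its variance is at most $n$. Thus, if $c_0$ is small enough, there is a number $\varrho\ge cn\beta$ such that the event $\mathcal B$ that $K$ contains the ball of radius $\varrho$ about the origin has probability at least $3/4$.

On $\mathcal B$, let $\nu$ be the probability measure on $\partial K$ that corresponds to $\mu$ under radial projection. This projection is $(1/\varrho)$-Lipschitz on $\partial K$. Hence a ball of radius $x$ centered on $\partial K$ has $\nu$-measure at most $(2x/\varrho)^{k-1}$.

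Let $A$ be a large constant, and let $\Omega$ be the set of points of $\partial K$ at distance more than $An\epsilon$ from every vertex. Take $z\in\Omega$ and an outer unit normal at $z$. The point $z$ is a convex combination of vertices with this normal. So every $\omega$ within angle $\theta$ of the normal satisfies
\[
An\epsilon<\|z-y(\omega)\|\le r(\omega).
\]
Put $T(\omega)=r(\omega)/(n\epsilon)$. By Fubini's theorem, on $\mathcal B$ we have
\[
\nu(\Omega)\le\mu_\theta^{-1}\int_{T>A}\Big(\frac{2n\epsilon T}{\varrho}\Big)^{k-1}d\mu\le C^k\int_{T>A}T^{k-1}\,d\mu.
\]
Let $c$ be the constant of Lemma \ref{lem:local}. For $A$ large and $T>A$ we have $T^{k-1}\le e^{ckT-ckA/2}$. The lemma therefore gives $\E[\nu(\Omega)\one_{\mathcal B}]\le C^ke^{-ckA/2}\le1/8$ for a suitable absolute constant $A$. By Markov's inequality, with probability at least $1/2$ the event $\mathcal B$ holds and $\nu(\Omega)\le1/2$. In that case the balls of radius $An\epsilon$ around the vertices cover half of the measure $\nu$, so $K$ has at least $\frac12(\varrho/(2An\epsilon))^{k-1}$ vertices. Hence $s_{n,k}\ge(c\beta/\epsilon)^{k-1}$.
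\end{proof}

\section{Average Counts of Near-Optimal Assignments}
\label{sec:count}

To prove Theorem \ref{thm:count}, we write the gap of an assignment as a sum of reduced costs. We first choose the dual solution. Call $W$ generic if no cycle of the complete bipartite graph on the rows and columns has alternating weight zero. This holds almost surely for independent entries with a density.

\begin{lem}
\label{lem:tree}
For generic $W$ there is a unique $u\in\R^n$ with $u_n=0$ such that, for each $j<n$, the maximum $v_j=\max_i(W_{ij}-u_i)$ is attained at exactly two rows, and these $n-1$ pairs form a spanning tree on the rows. The maximum $v_n=\max_i(W_{in}-u_i)$ is attained at a single row $r$.
\end{lem}

\begin{proof}
Maximize $W$ over the nonnegative matrices with all row sums $n$ and column sums $n+1,\dots,n+1,1$. Let $(u,v)$ be an optimal dual solution with $u_n=0$. By genericity the tight cells form a forest, so there are at most $2n-1$ of them. An optimal primal solution has at least two positive cells in each column $j<n$ and at least one in column $n$, and these cells are tight. So all these counts are exact, and the tight cells form a spanning tree.

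For uniqueness, take any $u$ as in the statement and root its tree at a row $r$ attaining $v_n$. If the edge given by column $j$ has $a$ rows below it, put $a$ in the cell of its upper end and $n+1-a$ in the cell of its lower end. Put $1$ in the cell $(r,n)$. This matrix is feasible and its positive cells are tight, so it and $(u,v)$ are both optimal. Every optimal dual solution is tight on the same spanning tree of cells, which determines $u$.
\end{proof}

Root the tree at $r$, and let $\pa(i)$ be the parent of a row $i\ne r$. Let $j(i)$ be the column of the edge $\{i,\pa(i)\}$, and let $j(r)=n$. The cells $(i,j(i))$ are tight, so they form the optimal assignment $\sigma^*$. Put
\[
V_i=v_{j(i)},\qquad\xi_{il}=u_l+V_i-W_{l,j(i)}\ge0.
\]
We call the pair $(i,l)$ \textbf{tight} if $l=i$ or $l=\pa(i)$, in which case $\xi_{il}=0$. Every assignment is $\sigma=\rho\circ\sigma^*$ for a permutation $\rho$ of the rows. Then $d(\sigma)$ is the number of rows moved by $\rho$, and
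\begin{equation}
\label{eq:gap}
\gap(\sigma)=\sum_i\xi_{i,\rho(i)}.
\end{equation}

To describe the law of these variables, suppose that the entries are independent with a density $f$ and a positive distribution function $\Phi$, and let $\lambda=f/\Phi$. For fixed $u$ define
\[
\lambda_i(v)=\lambda(u_i+v),\qquad F(v)=\prod_i\Phi(u_i+v),\qquad Y=-\log F,\qquad R=\sum_i\lambda_i=-Y',
\]
\[
p_i=\int F\lambda_i\,dv,\qquad\kappa_{il}=\int F\lambda_i\lambda_l\,dv,\qquad\mathcal T(u)=\sum_T\prod_{\{i,l\}\in T}\kappa_{il},
\]
where $T$ ranges over the spanning trees on the rows. Note that $\sum_ip_i=\int F'=1$. Let
\[
L_i=\max\{0,-\log(np_i)\},
\]
and call $u$ \textbf{regular} if $\sum_iL_i\le20n$.

\begin{lem}
\label{lem:law}
Suppose that $f$ is bounded, has at most one discontinuity, and is positive on a half-line $(-\infty,x_0)$.
\begin{itemize}
\item[(i)] The joint density of $(u,r,\pa,V_1,\dots,V_n)$ is
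\begin{equation}
\label{eq:density}
(n-1)!\,(F\lambda_r)(V_r)\prod_{i\ne r}(F\lambda_i\lambda_{\pa(i)})(V_i).
\end{equation}
Given these variables, the entries $W_{l,j(i)}$ with $(i,l)$ not tight are independent, and each has the law $\Phi$ conditioned to be at most $u_l+V_i$.
\item[(ii)] The density of $u$ is $(n-1)!\,\mathcal T(u)$, and $(p_1,\dots,p_n)$ is uniform on the probability simplex.
\item[(iii)] $\E\exp\big(\frac12\sum_iY(V_i)\big)=2^{2n-1}$.
\item[(iv)] The probability that $u$ is not regular is at most $(3e^{-10})^n$.
\end{itemize}
\end{lem}

\begin{proof}
Fix the $2n-1$ tight cells. They form a spanning tree, so the linear map from $(u_1,\dots,u_{n-1},v)$ to the values $u_i+v_j$ in these cells has determinant $\pm1$. By Lemma \ref{lem:tree}, they are the tight cells exactly when all other entries satisfy $W_{ij}<u_i+v_j$. A tight cell thus contributes $f(u_i+v_j)$ to the density, and any other cell contributes $\Phi(u_i+v_j)$. There are $(n-1)!$ ways to label the edges of a tree on the rows by columns. This proves (i).

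Integrating \eqref{eq:density} over the $V_i$ and summing over $r$ and $\pa$ gives the density of $u$. We have $p_i=\int f(x)\prod_{l\ne i}\Phi(x+u_l-u_i)\,dx$. By dominated convergence, $p_i$ is continuously differentiable with
\begin{equation}
\label{eq:jacobian}
\frac{\partial p_i}{\partial u_l}=\kappa_{il}>0\quad(l\ne i),\qquad\frac{\partial p_i}{\partial u_i}=-\sum_{l\ne i}\kappa_{il}.
\end{equation}
So the Jacobian matrix of $(u_i)_{i<n}\mapsto(p_i)_{i<n}$ is the negative of a reduced Laplacian. It is negative definite, which makes the map injective, and its determinant is $\pm\mathcal T(u)$ by the matrix-tree theorem. Hence $(p_i)_{i<n}$ has density $(n-1)!$ on a subset of a simplex of volume $1/(n-1)!$. This proves (ii).

The proof of (i) applies to any law with a density and a positive distribution function, and in particular to $\sqrt\Phi$. For that law, $F$ becomes $Fe^{Y/2}$ and $\lambda$ becomes $\lambda/2$. The resulting density has total mass one, which is (iii).

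By (ii), every set $I$ of rows satisfies
\[
\E\prod_{i\in I}p_i^{-1/2}=\frac{\pi^{|I|/2}\,\Gamma(n)}{\Gamma(n-|I|/2)}\le(\pi n)^{|I|/2},
\]
where $\Gamma$ is Euler's function. Therefore $\E e^{\sum_iL_i/2}\le\E\prod_i(1+(np_i)^{-1/2})\le3^n$, and (iv) follows from Markov's inequality.
\end{proof}

From now on $W$ is admissible. We use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. It shows that the convex function $\Lambda$ is also log-concave. The density $f=\lambda e^{-\Lambda}$ is log-concave and satisfies the hypotheses of Lemma \ref{lem:law}. Replacing each entry $W_{ij}$ by $\beta(W_{ij}-x_n)$, we assume for the rest of the paper that
\[
\beta=1,\qquad\Lambda(0)=\lambda(0)=1/n.
\]
Since $\lambda$ is nonincreasing and $\lambda/\Lambda$ is nondecreasing where $\Lambda>0$, we get
\begin{equation}
\label{eq:hazard}
\min\{\Lambda,1/n\}\le\lambda\le\max\{\Lambda,1/n\}.
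\end{equation}
Summing over the rows and then integrating gives
\begin{equation}
\label{eq:growth}
R\le1+Y,\qquad1+Y(v-x)\le e^x(1+Y(v))\quad(x\ge0).
\end{equation}
Log-concavity of $\lambda$ gives
\begin{equation}
\label{eq:ratio}
\lambda_i(v)\lambda_l(v')\le\lambda_i(v')\lambda_l(v)\qquad\text{if }u_i\le u_l\text{ and }v\le v'.
\end{equation}

Let $H$ consist of $\lceil n/2\rceil$ rows with the smallest values of $u_i$, and let $h\in H$ have the largest value among them. Because $\lambda$ is nonincreasing, $u_i\le u_l$ implies $\lambda_i\ge\lambda_l$ and $p_i\ge p_l$. At least $n/2$ rows therefore have $L_i\ge L_h$, and for regular $u$ we obtain
\begin{equation}
\label{eq:median}
\eta/n\le p_h\le2/n,\qquad\text{where }\eta=e^{-40}.
\end{equation}

In the next lemma $u$ is fixed, and $\langle\psi\rangle=\int\psi FR\,dv$ is the mean of $\psi(V)$ for a random variable $V$ with distribution function $F$. Note that $Y(V)$ is exponential with mean one. Define
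\[
q_l=\frac{\lambda_l}R,\qquad w_l=p_l+\frac1n,\qquad a_i=\langle\lambda_i\rangle=\sum_l\kappa_{il},\qquad b_i=\frac{\langle\lambda_i(1+Y)\rangle}{a_i},
\]
where $q_l$ is only needed on $\{R>0\}$. Then $\langle q_l\rangle=p_l$, $\sum_lw_l=2$, and $b_i\ge1$.

\begin{lem}
\label{lem:chain}
For regular $u$ the following hold.
\begin{itemize}
\item[(i)] If $\psi\ge0$ is nonincreasing and $\langle\psi\rangle=1$, then $\langle\psi q_l\rangle\le Cw_l$ for all $l$, and $\langle\psi q_l\rangle\ge c/n$ for $l\in H$.
\item[(ii)] $\lambda_l\le Cw_l(1+Y)$ for all $l$.
\item[(iii)] $a_i\ge c\min\{p_i,1/n\}$ for all $i$, and $\sum_ia_i\le2$.
\item[(iv)] $\sum_iw_ib_i\le C$.
\end{itemize}
\end{lem}

\begin{proof}
We have $q_h\le2/n$ and $\langle q_h\rangle\ge\eta/n$, so $q_h(V)\ge\eta/(2n)$ with probability at least $\eta/4$. Choose $v_0$ with $F(v_0)=\eta/8$, and let $J=\{v\ge v_0:q_h(v)\ge\eta/(2n)\}$. Then $\Pr[V\in J]\ge\eta/8$. For $v\le v_0$ and $v'\in J$,
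\[
\frac{\lambda_l(v)}{\lambda_h(v)}\le1+\frac{\lambda_l(v')}{\lambda_h(v')}\le1+\frac{2n}\eta q_l(v').
\]
Here the first inequality follows from monotonicity if $u_l\ge u_h$, and from \eqref{eq:ratio} otherwise. Averaging over $v'$, distributed as $V$ given $V\in J$, yields $\lambda_l(v)\le Cnw_l\lambda_h(v)$. Summing over $l$ gives $R(v)\le Cn\lambda_h(v)$. Since also $R\ge n\lambda_h/2$, we conclude that
\begin{equation}
\label{eq:low}
q_l(v)\le Cw_l\text{ for all }l,\qquad q_l(v)\ge c/n\text{ for }l\in H,\qquad\text{whenever }v\le v_0.
\end{equation}

A function $\psi$ as in (i) satisfies $\langle\psi\one_{(-\infty,v_0]}\rangle\ge F(v_0)$, and $\psi\le1/F(v_0)$ on $[v_0,\infty)$. Together with \eqref{eq:low} and $\langle q_l\rangle=p_l$, this proves (i). For $v\le v_0$, part (ii) follows from \eqref{eq:low} and \eqref{eq:growth}. For $v\ge v_0$, it follows from $\lambda_l(v)\le\lambda_l(v_0)$, because $Y(v_0)$ is an absolute constant.

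Next, $\Lambda(u_h+v_0)\ge\int_JF\lambda_h=\langle q_h\one_J\rangle\ge c/n$. By \eqref{eq:hazard} and monotonicity,
\begin{equation}
\label{eq:atv0}
\lambda_h(v_0)\ge c/n,\qquad R(v_0)\ge c,\qquad\lambda_i(v_0)\le a_i/F(v_0)\le Ca_i.
\end{equation}
This gives $a_i\ge c/n$ for $i\in H$. For $i\notin H$, we split the integral defining $p_i$ at $v_0$ and apply \eqref{eq:ratio} to the upper part:
\[
p_i\le\frac{a_i}{R(v_0)}+\frac{\lambda_i(v_0)}{\lambda_h(v_0)}\,p_h\le Ca_i.
\]
Also $\sum_ia_i=\langle R\rangle\le\langle1+Y\rangle=2$. This proves (iii).

For (iv), we claim that $\lambda_i/a_i\le Ce^{L_i}(1+Y)$. If $i\notin H$, then $w_i\le3/n$, and the claim follows from (ii) and (iii). If $i\in H$, it follows from \eqref{eq:atv0} for $v\ge v_0$. For $v\le v_0$ we use \eqref{eq:ratio} to get
\[
\lambda_i(v)\le\lambda_i(v_0)\lambda_h(v)/\lambda_h(v_0)\le Ca_iR(v)\le Ca_i(1+Y(v)).
\]
Now Jensen's inequality gives $e^{(b_i-1)/2}\le\langle\lambda_ie^{Y/2}\rangle/a_i\le Ce^{L_i}$, so $b_i\le C+2L_i$. Finally $w_iL_i\le2L_i/n$, and regularity gives (iv).
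\end{proof}

Define the stochastic matrix $M(i,l)=\kappa_{il}/a_i=\langle\lambda_iq_l\rangle/a_i$. We now show that disjoint paths in the tree are not much more likely than they would be if each row chose its parent independently according to $M$. The loss must not grow exponentially with the length of the paths. Let
\[
\Xi(u)=n\sum_iw_i^2+n^{3/2}\max_iw_i^2.
\]
By Lemma \ref{lem:law}(ii), $\E w_i^4\le Cn^{-4}$. Since $\max_iw_i^2\le(\sum_iw_i^4)^{1/2}$, it follows that $\E\,\Xi(u)\le C$.

\begin{lem}
\label{lem:paths}
Fix a nonempty family of vertex-disjoint directed paths on the rows, with single vertices allowed. Suppose that it has $m$ vertices in total. Let $\mathcal A$ be its set of arcs and $I$ its set of final vertices. For regular $u$,
\[
\E\Big[\prod_{(i,l)\in\mathcal A}\one_{\{\pa(i)=l\}}\prod_{i\in I}(1+Y(V_i))\,\Big|\,u\Big]
\le C\,\Xi(u)\Big(1+\frac m{\sqrt n}\Big)\prod_{(i,l)\in\mathcal A}M(i,l)\prod_{i\in I}b_i.
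\]
\end{lem}

\begin{proof}
For a positive stochastic matrix $P$, let $z_r(P)$ be the sum, over spanning trees directed toward $r$, of the product of the entries of $P$ on the arcs. Let $z(P)=\sum_rz_r(P)$. The Markov chain tree theorem \cite{AnantharamTsoucas} states that $z_r(P)=\sum_iz_i(P)P(i,r)$. By the matrix-tree theorem, $z(P)=\prod(1-\zeta)$, where $\zeta$ ranges over the eigenvalues of $P$ other than the simple eigenvalue $1$.

We first show that $z(M)\ge c$. Since $(\kappa_{il})$ is a Gram matrix, the eigenvalues of $M$ are nonnegative. By Lemma \ref{lem:chain}(i), the trace of $M$ is at most $C$, and every row of $M$ dominates $\alpha$ times the uniform distribution on $H$, for an absolute constant $\alpha>0$. The latter implies that each eigenvalue $\zeta\ne1$ is at most $1-\alpha$, so that $1-\zeta\ge e^{-\zeta/\alpha}$. Hence $z(M)\ge c$. Moreover $z_r(M)=\mathcal T(u)/\prod_{i\ne r}a_i$ is proportional to $a_r$. Lemma \ref{lem:chain}(iii) therefore gives
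\begin{equation}
\label{eq:root}
p_r/z_r(M)\le Cp_r/a_r\le Cnw_r.
\end{equation}

Let $\psi_i=\lambda_i(1+Y)$ for $i\in I$ and $\psi_i=\lambda_i$ otherwise, and let $M'(i,l)=\langle\psi_iq_l\rangle/\langle\psi_i\rangle$. Contract each path to its final vertex. That is, delete from $M'$ the rows indexed by nonfinal path vertices, and merge the columns of each path by adding them. Call the resulting stochastic matrix $\widehat M$. Define $\widehat w$ by merging the entries of $w$ in the same way. By Lemma \ref{lem:chain}(i), $\widehat M(i,l)\le C\widehat w_l$.

By Lemma \ref{lem:law}, the expectation in the statement equals
\[
\frac1{\mathcal T(u)}\sum_{r,\,\pa}\ \int F\psi_r\ \prod_{i\ne r}\int F\psi_i\lambda_{\pa(i)},
\]
where the sum is over rooted trees containing the arcs $\mathcal A$. The factor for $i\ne r$ is $a_iM'(i,\pa(i))$, multiplied by $b_i$ if $i\in I$. The factor for $r$ is $p_r$ if $r\notin I$. If $r\in I$ it is at most $p_rb_r$, because the nonincreasing functions $1+Y$ and $R$ are nonnegatively correlated under the density $F\lambda_r/p_r$. A parent map containing $\mathcal A$ is acyclic exactly when its contraction is acyclic. So the expectation is at most
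\begin{equation}
\label{eq:contracted}
\prod_{(i,l)\in\mathcal A}M(i,l)\ \prod_{i\in I}b_i\ \sum_r\frac{p_r}{z_r(M)}\,z_r(\widehat M),
\end{equation}
where $r$ ranges over the states of $\widehat M$.

The eigenvalues $\zeta\ne1$ of $\widehat M$ have sum $\operatorname{tr}\widehat M-1\ge-1$. Schur's inequality, applied after a diagonal change of basis, gives
\[
\sum|\zeta|^2\le\sum_{i,l}\widehat M(i,l)^2\,\widehat w_i/\widehat w_l\le C.
\]
Since $|1-\zeta|\le\exp(-\operatorname{Re}\zeta+|\zeta|^2/2)$, we get $z(\widehat M)\le C$. The Markov chain tree theorem then gives $z_r(\widehat M)\le C\widehat w_r$. By \eqref{eq:root}, the sum in \eqref{eq:contracted} is at most
\[
Cn\sum_rw_r\widehat w_r\le Cn\Big(\sum_iw_i^2+m\max_iw_i^2\Big)\le C\,\Xi(u)(1+m/\sqrt n).\qedhere
\]
\end{proof}

We can now sum over all assignments at a given distance from the optimum.

\begin{proof}[Proof of Theorem \ref{thm:count}]
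Let $Z$ be the sum in the statement, and let $\mathcal F$ be the $\sigma$-field generated by the variables in \eqref{eq:density}. Given $\mathcal F$, the $\xi_{il}$ are independent. If $(i,l)$ is not tight, then
\[
\E[e^{-\xi_{il}/\tau}\mid\mathcal F]=\int_0^\infty e^{-x/\tau}\frac{f(u_l+V_i-x)}{\Phi(u_l+V_i)}\,dx\le\int_0^\infty e^{-x/\tau}\lambda_l(V_i-x)\,dx=:g_{il}.
\]
By \eqref{eq:growth}, Lemma \ref{lem:chain}(ii) and $\tau\le1/2$,
\begin{equation}
\label{eq:arcs}
\sum_lg_{il}\le2\tau(1+Y(V_i))\text{ for all }u,\qquad g_{il}\le C\tau w_l(1+Y(V_i))\text{ for regular }u.
\end{equation}
The tree has no cycle, so each nontrivial cycle of a permutation $\rho$ contains a pair $(i,\rho(i))$ that is not tight.

We first dispose of the event that $u$ is not regular. Use \eqref{eq:gap}, and enlarge the sum to all maps $\rho$ from rows to rows with at least one pair that is not tight. This gives
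\[
\E[Z\mid\mathcal F]\le\prod_i\big(2+2\tau(1+Y(V_i))\big)-2^n\le\tau\prod_i(4+2Y(V_i))\le\tau8^ne^{\sum_iY(V_i)/4}.
\]
By Cauchy--Schwarz and Lemma \ref{lem:law}(iii) and (iv), this event contributes at most
\[
\tau\,16^n(3e^{-10})^{n/2}\le\tau e^{-n}\le\tau e^{-m^2/n}
\]
to $\E Z$.

Now fix a regular $u$. We sum over the permutations $\rho$ that move $m$ rows, and over the choice of which of their $m$ arcs are tight. The tight arcs split the moved rows into $\ell\ge1$ disjoint directed paths. The other $\ell$ arcs join the final vertices bijectively to the initial vertices. By \eqref{eq:arcs} and Lemma \ref{lem:paths}, such a choice contributes to $\E[Z\mid u]$ at most $C\,\Xi(u)(1+m/\sqrt n)$ times
\begin{equation}
\label{eq:weight}
(C\tau)^\ell\prod_{\text{paths }(i_1,\dots,i_t)}w_{i_1}M(i_1,i_2)\cdots M(i_{t-1},i_t)\,b_{i_t}.
\end{equation}
A family of $\ell$ paths arises from at most $\ell!$ permutations. So it suffices to sum \eqref{eq:weight} over ordered families of disjoint paths.

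There are $\binom{m-1}{\ell-1}$ choices for the sequence of path sizes. Fix one, and list the vertices of the paths consecutively as $x_1,\dots,x_m$. At a final vertex $x$, the factor leading into $x$ together with $b_x$ is at most $Cw_xb_x$. By Lemma \ref{lem:chain}(iv), the weight \eqref{eq:weight} is therefore at most $(C\tau)^\ell$ times the probability of the trajectory $x_1,\dots,x_m$ in the following Markov chain. At a final position, draw a row with probability proportional to $w_xb_x$. At an initial position that is not final, draw it proportionally to $w_x$. At every other position, take a step of $M$.

Each of these steps gives every row of $H$ probability at least $c/n$. We may thus generate the chain so that each step, independently with an absolute probability $\alpha>0$, is a fresh uniform sample from $H$. The number $B$ of fresh samples is binomial with parameters $m$ and $\alpha$. By the birthday bound and Chernoff's inequality, the probability that $x_1,\dots,x_m$ are distinct is at most
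\[
\E e^{-B(B-1)/(2n)}\le e^{1/2}\big(e^{-\alpha m/8}+e^{-\alpha^2m^2/(8n)}\big)\le Ce^{-cm^2/n}.
\]
Since $\sum_{\ell\ge1}\binom{m-1}{\ell-1}(C\tau)^\ell\le C\tau e^{C\tau m}$, we conclude that
\[
\E[Z\mid u]\le C\,\Xi(u)(1+m/\sqrt n)\,\tau e^{C\tau m-cm^2/n}.
\]
The factor $1+m/\sqrt n$ is absorbed by decreasing $c$, and $\E\,\Xi(u)\le C$.
\end{proof}

\section{Average Sensitivity for Admissible Weights}
\label{sec:noise}

We keep the normalization $\beta=1$ and $\Lambda(0)=\lambda(0)=1/n$. The quantity that plays the role of the perimeter in this section is the expected gain in the optimal value caused by the noise. For Gaussian weights it can be computed by rotation invariance. In general we bound it using Lemma \ref{lem:law}.

\begin{lem}
\label{lem:gain}
For $0\le\epsilon\le1$, we have $\E\max_\sigma(W+\epsilon G)(\sigma)-\E\max_\sigma W(\sigma)\ge cn\epsilon^2$.
\end{lem}

\begin{proof}
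Let $\phi(s)=\E\max_\sigma(W+\sqrt sG)(\sigma)$. This function is continuous, so it suffices to show that $\phi'(s)\ge cn$ for $0<s\le1$. The entries of $W'=W+\sqrt sG$ have a smooth, positive, bounded, log-concave density. Let $\Phi_s$ be their distribution function. In this proof, $u,v,F,\lambda_i,p_i,\kappa_{il},H$ and $h$ refer to $W'$. Lemma \ref{lem:law} applies to $W'$. The functions $\lambda_i$ are nonincreasing because $\Phi_s$ is log-concave, so \eqref{eq:median} still holds for regular $u$.

By the heat equation, $2\phi'(s)$ is the Laplacian at $X=0$ of $X\mapsto\E\max_\sigma(W'+X)(\sigma)$. By symmetry, all columns contribute equally to it. The optimal value for $W'$ is
\[
\sum_iu_i+\sum_{j<n}v_j+\max_i(W'_{in}-u_i),
\]
and $u,v_1,\dots,v_{n-1}$ depend only on the first $n-1$ columns. Condition on these columns and add a vector $x$ to the last one. The derivative of the expected optimum with respect to $x_i$ is then $p_i(u-x)$. The $\kappa_{il}$ with $i\ne l$ are bounded by the supremum of the density, so we may differentiate again under the expectation. By \eqref{eq:jacobian},
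\begin{equation}
\label{eq:heat}
\phi'(s)=\frac n2\,\E\sum_{i\ne l}\kappa_{il}\ge\frac n2|H|(|H|-1)\,\E\int F\lambda_h^2\ge cn^3\,\E\int F\lambda_h^2.
\end{equation}

The function $\Lambda$ of the original weights is convex and log-concave, so
\[
(1-x)/n\le\Lambda(x)\le e^{-x}/n.
\]
The upper bound gives $1-\Phi_s(x)\le e^{1/2-x}/n$. Choose an absolute constant $x_1>0$ for which this is $\eta/(2n)$. The range $u_h+v\ge x_1$ then contributes at most $\eta/(2n)$ to $p_h=\int F\lambda_h$. Also $F(v)\le\Phi_s(u_h+v)^{|H|}$. For regular $u$, \eqref{eq:median} and Cauchy--Schwarz give
\[
\Big(\frac\eta{2n}\Big)^2\le\int F\lambda_h^2\,dv\cdot\int_{-\infty}^{x_1}\Phi_s(x)^{|H|}\,dx.
\]
The last integral is the expected positive part of $x_1-\max_{i\le|H|}W'_{i1}$. Evaluating the maximum at the index that maximizes $W_{i1}$, we bound it by
\[
x_1+1+\int_{-\infty}^0\Phi(x)^{|H|}\,dx\le x_1+1+\int_{-\infty}^0e^{x/2}\,dx\le C.
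\]
Hence $\int F\lambda_h^2\ge c/n^2$ for regular $u$. Since $u$ is regular with probability at least $1/2$, \eqref{eq:heat} gives $\phi'(s)\ge cn$.
\end{proof}

The optimum can collect this gain only by moving far or by choosing among many candidates. Corollary \ref{cor:summed} bounds both the distance and the number of candidates, and the gain is large enough to force both bounds to be attained.

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Write $G(\sigma)-G(\sigma^*)=\sqrt{2d(\sigma)}\,Z_\sigma$, with $Z_{\sigma^*}=0$. Given $W$, each $Z_\sigma$ with $\sigma\ne\sigma^*$ is a standard Gaussian. Suppose first that $n^{-3/4}\le\epsilon\le1$, and set
\[
\delta=\epsilon^{2/3},\qquad Q=n\delta^2\ge1,\qquad D=\delta\,d(\sigma^\epsilon),\qquad X=\sqrt{2D}\,Z_{\sigma^\epsilon}.
\]
Then $\epsilon(G(\sigma^\epsilon)-G(\sigma^*))=\delta X$. The optimality of $\sigma^\epsilon$ gives
\begin{equation}
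\label{eq:opt}
0\le\gap(\sigma^\epsilon)/\delta\le X.
\end{equation}
By \eqref{eq:opt} and Corollary \ref{cor:summed},
\begin{equation}
\label{eq:mgf}
\E e^{D+X}\le\E\sum_\sigma e^{\delta d(\sigma)+3\sqrt{2\delta d(\sigma)}Z_\sigma-2\gap(\sigma)/\delta}=\E\sum_\sigma e^{10\delta d(\sigma)-2\gap(\sigma)/\delta}\le e^{CQ}.
\end{equation}
Jensen's inequality gives $\E D\le CQ$ and $\E X\le CQ$. The first of these is the upper bound $\E[d(\sigma^\epsilon)]\le Cn\delta$.

Since $\E G(\sigma^*)=0$, the gain in Lemma \ref{lem:gain} equals $\E[\delta X-\gap(\sigma^\epsilon)]$. As $n\epsilon^2=\delta Q$, we obtain
\begin{equation}
\label{eq:gainlower}
\E X\ge c_1Q
\end{equation}
for an absolute constant $c_1>0$. On the other hand,
\[
\E\exp\big(Z_{\sigma^\epsilon}^2/4-2\gap(\sigma^\epsilon)/\delta\big)\le\sqrt2\,\E\sum_\sigma e^{-2\gap(\sigma)/\delta}\le e^{CQ}.
\]
By Jensen's inequality and \eqref{eq:opt}, $\E Z_{\sigma^\epsilon}^2\le CQ+8\E X\le CQ$. Cauchy--Schwarz now gives
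\[
c_1^2Q^2\le(\E X)^2\le2\,\E D\cdot\E Z_{\sigma^\epsilon}^2\le CQ\,\E D.
\]
Thus $\E D\ge cQ$, which is the lower bound $\E[d(\sigma^\epsilon)]\ge cn\delta$.

Finally, suppose that $\epsilon\le n^{-3/4}$, and take $\tau=\epsilon n^{1/4}/2\le n^{-1/2}/2$. By a union bound and Theorem \ref{thm:count},
\[
\Pr[\sigma^\epsilon\ne\sigma^*]\le\E\sum_{\sigma\ne\sigma^*}e^{(\epsilon\sqrt{2d(\sigma)}Z_\sigma-\gap(\sigma))/\tau}\le\sum_{m\ge1}C\tau e^{Cm/\sqrt n-cm^2/n}\le C\epsilon n^{3/4}.\qedhere
\]
\end{proof}

\subsection{Tightness for Near-Optimal Assignments}

In the last proof, an upper bound on the number of candidates gave a lower bound on the distance. Exchanging the two roles shows that there are as many near-optimal assignments as Theorem \ref{thm:count} allows, up to the constant in the exponent.

\begin{proof}[Proof of Theorem \ref{thm:second}]
Let $n^{-1/2}\le\delta\le1$, and keep the notation of the previous proof with $\epsilon=\delta^{3/2}$. Thus $Q=n\delta^2$ can be any number in $[1,n]$. Corollary \ref{cor:summed} gives
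\begin{equation}
\label{eq:Nupper}
\E N(t)\le\exp\big(2t/\sqrt Q+CQ\big).
\end{equation}
Taking $Q=t^{2/3}$ shows that $\log\E N(t)\le Ct^{2/3}$ for $1\le t\le n^{3/2}$.

By \eqref{eq:mgf}, we have $\E[X\one_{\{X>AQ\}}]\le e^{(C-A/2)Q}\le c_1Q/2$ for a large absolute constant $A\ge1$. If $X\le AQ$, then \eqref{eq:opt} shows that $\sigma^\epsilon$ belongs to the set $\mathcal N$ of assignments counted by $N(AQ^{3/2})$. This set depends only on $W$, so the usual bound on Gaussian maxima gives
\[
\E\big[\max_{\sigma\in\mathcal N}Z_\sigma^2\,\big|\,W\big]\le C\log|\mathcal N|.
\]
This also holds when $\mathcal N=\{\sigma^*\}$, since $Z_{\sigma^*}=0$. By \eqref{eq:gainlower} and Cauchy--Schwarz,
\[
(c_1Q/2)^2\le\big(\E[X\one_{\{X\le AQ\}}]\big)^2\le2\,\E D\cdot C\,\E\log|\mathcal N|.
\]
Since $\E D\le CQ$, we obtain
\begin{equation}
\label{eq:Nlower}
\E\log N(AQ^{3/2})\ge cQ.
\end{equation}
As $\E\log N(t)\le\log\E N(t)$, the statements about $N(t)$ follow with $t_0=A$.

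It remains to study $\sigma'$. Let $\Delta=\sqrt n\gap(\sigma')$. With $Q=1$, \eqref{eq:Nupper} and \eqref{eq:Nlower} show that $\log N(A)$ has mean at least $c$ and second moment at most $C$. Hence
\[
\Pr[\Delta\le A]=\Pr[N(A)>1]\ge c.
\]
For $x\ge0$, symmetry gives
\[
\Pr[\Delta>x]=n!\,\Pr\big[W(\mathrm{id})-W(\sigma)>x/\sqrt n\text{ for all }\sigma\ne\mathrm{id}\big].
\]
The conditions on the right define a convex set of pairs $(W,x)$, and $W$ has a log-concave density. By Pr\'ekopa's theorem, $\Pr[\Delta>x]$ is log-concave in $x$. It equals $1$ at $0$ and is at most $1-c$ at $A$. Therefore $\Pr[\Delta>x]\le Ce^{-cx}$, and $\E\Delta\le C$. In the other direction, Theorem \ref{thm:count} with $\tau=x/\sqrt n$, summed over $m$, gives $\Pr[\Delta\le x]\le Cx$ for $0<x\le1/2$. Hence $\E\Delta\ge c$.

For the distance, Theorem \ref{thm:count} with $\tau=1/(2\sqrt n)$ gives
\[
\Pr[\Delta\le x,\ d(\sigma')=m]\le Cn^{-1/2}e^{2x-cm^2/n}.
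\]
Summing over $m\ge x\sqrt n$ yields $\Pr[d(\sigma')\ge x\sqrt n]\le Ce^{-cx}+Ce^{2x-cx^2}$, so $\E[d(\sigma')]\le C\sqrt n$. Summing over $m\le y\sqrt n$ yields $\Pr[d(\sigma')\le y\sqrt n]\le Ce^{-cx}+Ce^{2x}y$. This is at most $1/2$ if we first choose $x$ large and then $y$ small. Hence $\E[d(\sigma')]\ge c\sqrt n$.
\end{proof}

Our arguments give orders of magnitude and do not identify limiting constants. We leave open whether $\beta\sqrt n\gap(\sigma')$ has a limit law for Gaussian weights or exponential costs, and whether $d(\sigma^\epsilon)$ is concentrated when $\epsilon n^{3/4}\to\infty$. It would also be interesting to know whether the perfect matching polytope of the complete graph has the same exponents, since Lemma \ref{lem:tree} relies on bipartiteness.

\end{document}
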